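# How far segmental uni-slope bit allocation can be improved: tight bounds for random video units under a buffer constraint

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much distortion can be saved by searching about the Lagrange-multiplier solution of buffer-constrained bit allocation. The video units are independently coded and i.i.d., with convex distortion-rate relations and a fixed number of quantizers. Their rate steps lie in $[1,2]$, and the steps and slopes are independent, with densities bounded above and below. The buffer size $B$ is large, and the coding window is sufficiently long for the given $B$. In this model, the expected distortion per unit of the best segmental uni-slope allocation exceeds the Lagrangian bound by $\Theta(B^{-3})$. That of the truly optimal allocation exceeds it by $\Theta(B^{-7/2})$. A search can therefore shrink the gap by a factor of order $\sqrt B$, and no search can do better. The exponent $7/2$ comes from rare short stretches between two times at which the buffer is full. An explicit local repair attains it.

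**Keywords:** bit allocation, buffer control, Lagrange-multiplier optimization, integrality gap, random walks

## 1 INTRODUCTION

A video encoder must select quantizers so that the distortion is small and its buffer neither overflows nor underflows. Lin and Chen [1] treat this problem by extending the single-constraint method of Shoham and Gersho [2]. Their *segmental uni-slope* solution holds the Lagrange multiplier constant between *dockers*, which are times at which the buffer is full or empty. They show that this is optimal for continuous rates. They also observe that it can be suboptimal for unevenly spaced discrete rates, and they suggest a search about the solution. The size of the suboptimality is left open [1, Sec. 4.4].

For convex costs with continuous or evenly spaced rates, fast algorithms are now available [3]. Uneven rates can be handled exactly by a trellis search [4]. These algorithms do not tell how much the search gains. The cost of the finite buffer itself is of order $B^{-2}$ per unit in related stochastic models [5,6], but that cost is present with continuous rates too.

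The closest results concern random knapsack problems. For $n$ items and one constraint, Lueker [7] proved that the expected gap between the integer optimum and its relaxation is $O(\log^2 n/n)$. Bounds of this order hold for any fixed number of constraints [8,9], and two-stage packing problems have also been analyzed [10]. We borrow three devices from this literature: a gap identity, conditioning on the relaxed solution, and repair by batches of nearly indifferent items. Our problem differs in having a constraint at every unit, with the binding ones at random times. We know of no earlier work that determines the order of either gap studied here.

In this paper, we answer the question of [1] for a class of random video units. The uni-slope solution loses order $B^{-3}$ per unit against the optimum. A typical stretch between dockers has about $B^2$ units, so the knapsack results might suggest that the optimum comes within $B^{-4}\log^2B$ per unit of the Lagrangian bound. It does not. Stretches of about $B$ units occur at rate $B^{-5/2}$, and a constant fraction of them force a loss of order $1/B$ on every allocation. The resulting bound $B^{-7/2}$ is tight.

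Sec. 2 gives the model and the main theorem. Sec. 3 studies the dockers of the relaxed problem. Sec. 4 proves the lower bounds, Sec. 5 gives two algorithms that attain them, and Sec. 6 concludes.

## 2 PROBLEM FORMULATION

Consider $N$ independently coded video units. Each has a coarsest quantizer and $\Lambda\ge1$ finer ones, which we describe by $\Lambda$ *increments*. Increment $a$ has a *size* $w_a$ and a *slope* $s_a$. Taking it adds $w_a$ to the rate and lowers the distortion by $s_aw_a$. The $j$th finer quantizer takes the $j$ increments of greatest slope, so the distortion-rate (D-R) relation is convex.

The *drain* $r_i$ is the amount carried by the channel during unit $i$, less the rate of the coarsest quantizer of that unit. Let $x_a\in\{0,w_a\}$ be the amount taken of increment $a$. The buffer steps and levels are

$$\xi_i=\sum_{a\in i}x_a-r_i,\qquad y_k=\sum_{i=1}^k\xi_i,\qquad y_0=0 .$$

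For a constant $D_0$, the problem is to minimize

$$D=D_0-\sum_a s_ax_a\quad\text{subject to}\quad 0\le y_k\le B,\quad k=1,\dots,N. \tag{1}$$

These are the cumulated-rate constraints of [1], with boundaries a distance $B$ apart and the final level left free.

We assume that all sizes, slopes and drains are independent, and that:

- the sizes have a common density on $[1,2]$, bounded above and away from zero;
- the slopes have a common density on $(0,1)$, bounded above and away from zero;
- the drains have a common atomless distribution on $(0,\Lambda)$.

Let $D_{\rm opt}$ be the optimum of (1). Let $D_{\rm rel}$ be the optimum of the *relaxed* problem, in which each $x_a$ ranges over $[0,w_a]$. This is the Lagrangian bound, obtained by replacing each D-R relation by its convex hull.

Discrete rates cannot meet a boundary exactly, so we fix a tolerance $H$. A feasible discrete allocation is *segmental uni-slope* if there are numbers $q_1,\dots,q_N$ with two properties. First, unit $i$ takes all its increments of slope above $q_i$ and none of slope below $q_i$. Second, $q_k\ne q_{k+1}$ only if the level at time $k$ is within $H$ of $0$ or $B$. Let $D_{\rm uni}$ be the least distortion of such an allocation. A lower bound on $D_{\rm uni}$ thus covers every way of choosing the dockers and rounding at them within the tolerance.

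THEOREM 2.1. **(The Two-Gap Theorem)** *Fix $\Lambda$, the three distributions above, and $H\ge4$. There are positive constants $c,C,B_0$ such that, for all $B\ge B_0$ and all $N\ge N_0(B)$,*

$$cB^{-7/2}\le \frac{E[D_{\rm opt}-D_{\rm rel}]}{N}\le CB^{-7/2}, \tag{2}$$

$$cB^{-3}\le \frac{E[D_{\rm uni}-D_{\rm rel}]}{N}\le CB^{-3}. \tag{3}$$

*In particular, $E[D_{\rm uni}-D_{\rm opt}]/N$ is of order $B^{-3}$.*

Throughout, $B$ is large, and $c,C$ denote positive constants independent of $B$ and $N$. The constant $C_B$ may depend on $B$ but not on $N$. Besides the Hoeffding and Chernoff bounds and Donsker's theorem, we use three classical facts.

- *The Kolmogorov–Rogozin inequality* [11]. For any interval $I$ of length $|I|\ge1$, we have $\Pr(r_1+\dots+r_m\in I)\le C|I|/\sqrt m$.
- *Stone's local limit theorem* [12]. Let $S_m$ be a sum of $m$ i.i.d. nonlattice variables of mean zero and finite variance. Then $\sqrt m\,\Pr(S_m\in[x,x+\frac12])$ tends to a positive constant, uniformly for bounded $x$.
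- *Blackwell's renewal theorem* [13]. For an i.i.d. sequence of sizes, the expected number of partial sums in $[x,x+\frac12]$ tends to $1/(2Ew)$ as $x\to\infty$.

## 3 PROPERTIES OF THE RELAXED SOLUTION

### 3.1 Prices and dockers

With probability one the instance is *generic*: the slopes are distinct, and no sum of sizes minus a nonempty sum of drains equals $0$ or $\pm B$. We assume this from now on. The symbols $x,\xi,y$ will refer to the relaxed solution.

By linear programming duality, a feasible $x$ is optimal for the relaxed problem if and only if there are *prices* $p_1,\dots,p_N$, with $p_{N+1}=0$, such that

$$s_a>p_i\Rightarrow x_a=w_a,\qquad s_a<p_i\Rightarrow x_a=0\qquad(a\in i), \tag{4}$$

$$p_k>p_{k+1}\Rightarrow y_k=B,\qquad p_k<p_{k+1}\Rightarrow y_k=0. \tag{5}$$

The prices are the negatives of the prime Lagrange multipliers of [1]. Call $k\ge0$ an *upper docker* if $y_k=B$ and a *lower docker* if $y_k=0$. The units $(u,v]$ between consecutive dockers form a *docker subsequence*.

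The price is constant on a docker subsequence. By genericity, the subsequence contains an increment with $0<x_a<w_a$. Its slope equals the price, so it is unique; we call it *critical*. Any units after the last docker have price zero. Hence the price changes at every docker $k\ge1$, falling at upper dockers and rising at lower ones. All optimal solutions satisfy (4) and (5) with the same prices, so the relaxed solution is unique. Write $J_k=|p_k-p_{k+1}|\le1$.

LEMMA 3.1. **(The Gap Identity)** *Let $x'$ be a feasible allocation with levels $y'$ and distortion $D'$, and put $e_k=y'_k-y_k$. Then*

$$D'-D_{\rm rel}=\sum_i\sum_{a\in i}|s_a-p_i|\,|x'_a-x_a|+\sum_{k=1}^NJ_k|e_k|. \tag{6}$$

*Proof.* Summation by parts gives

$$\sum_as_a(x_a-x'_a)=\sum_i\sum_{a\in i}(s_a-p_i)(x_a-x'_a)+\sum_k(p_{k+1}-p_k)e_k .$$

Every term on the right is nonnegative, by (4), (5) and feasibility. □

### 3.2 Identification of docker subsequences

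The step of unit $i$ at a fixed price $t$ is

$$X_i(t)=\sum_{a\in i:\,s_a>t}w_a-r_i .$$

Its mean decreases in $t$ and vanishes at a unique $p^*\in(0,1)$. On $[0,1]$, the absolute value of the mean lies between $c|t-p^*|$ and $C|t-p^*|$.

A list of numbers *escapes* if its partial sums reach $[B,\infty)$ before $(-\infty,0)$. It *fails* if they reach $(-\infty,0)$ first. A finite list may do neither.

The *trial solution* of a block $(u,v]$ of units takes the increments of the block in order of decreasing slope, until their total equals the total drain. The last increment is taken only in part, and we again call it critical. Denote its slope by $P$ and the amount taken by $f$.

Part (a) below adapts the First-Docker Identification Theorem of [1]. Applying it in both directions lets us test a block by three independent conditions.

LEMMA 3.2. **(The Two-Sided Identification Property)**

*(a) Let $k$ be an upper docker. If $t<p_k$, the list $X_k(t),\dots,X_1(t)$ does not fail. If $t>p_{k+1}$, the list $-X_{k+1}(t),\dots,-X_N(t)$ does not fail. At a lower docker, the same holds with the inequalities reversed and the lists negated.*

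*(b) Suppose that the trial solution of $(u,v]$, started at level $B$, stays in $(0,B)$ at all times strictly between $u$ and $v$. Suppose also that $t_-<P<t_+$, and that the lists $X_u(t_+),\dots,X_1(t_+)$ and $-X_{v+1}(t_-),\dots,-X_N(t_-)$ escape. Then $u,v$ are consecutive dockers, both upper, and the relaxed solution equals the trial solution on $(u,v]$. Moreover, $p_u\ge t_+$ and $p_{v+1}\le t_-$.*

*Proof.* (a) Let $t>p_{k+1}$. Let $m$ be the next lower docker, or $N$ if there is none. Prices do not rise on $(k,m]$, so $X_i(t)\le\xi_i$ there. The partial sum of the forward list at time $j\le m$ is thus at least $B-y_j\ge0$. It is at least $B$ at time $m$ if $m$ is a lower docker.

For $t<p_k$, go back to the preceding lower docker. On the way all prices exceed $t$, so $X_i(t)\ge\xi_i$, and the same reasoning applies. Lower dockers are symmetric.

(b) Extend the trial path backward at price $t_+$ and forward at price $t_-$, until the two lists escape. This gives a path $z\le B$ on an interval $[k_0,k_1]$, with $z_{k_0},z_{k_1}\le0$. Its prices $q_i$ are nonincreasing.

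We claim that $y\ge z$. Otherwise, let $(m,m')$ be a maximal interval of times on which $y<z$. In unit $m+1$, the relaxed solution takes less of some increment $a$ than $z$ does. In unit $m'$, it takes more of some increment $a'$. There is no upper docker in $(m,m')$, so

$$s_a\le p_{m+1}\le p_{m'}\le s_{a'}\le q_{m'}\le q_{m+1}\le s_a .$$

This contradicts the distinctness of the slopes.

Thus $y_u=y_v=B$. The trial solution is feasible between these levels and is the best allocation with its total rate. It therefore equals the relaxed solution on $(u,v]$.

Suppose that $p_u<t_+$. Let $j$ be the later of $k_0$ and the docker preceding $u$. On $(j,u]$ we have $\xi_i\ge X_i(t_+)$, so $y_j\le z_j$ and hence $y_j=z_j$. For either value of $j$, this forces $z_j\in\{0,B\}$, contrary to genericity. The proof that $p_{v+1}\le t_-$ is symmetric. □

### 3.3 Statistics of the dockers

We need the following standard estimates uniformly in the step distribution.

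LEMMA 3.3. **(The Escape Estimates)** *Consider a random walk from $0$ with i.i.d. steps $Z$ of mean $\mu$, where $|Z|\le4\Lambda$ and $\operatorname{Var}Z\ge\sigma^2:=\operatorname{Var}r_1$. Let $Y\in\{B/2,B\}$, and let $\pi$ be the probability that the walk leaves $[0,Y)$ upward.*

*(a) If $\mu\le0$, then $\pi\le CB^{-1}e^{-c|\mu|B}$. If $\mu>0$, then $\pi\le C(B^{-1}+\mu)$.*

*(b) For each $A$ there are $c,K>0$ such that, if $|\mu|\le A/B$ and $B$ is large, the walk leaves upward within $KB^2$ steps with probability at least $c/B$.*

*Proof.* Let $S$ be the walk and $T$ its exit time. For $|\theta|\le1/(4\Lambda)$, we have $Ee^{\theta Z}=1+\theta\mu+\rho\theta^2$ with $\sigma^2/3\le\rho\le16\Lambda^2$. Put $\phi(x)=(e^{\theta x}-1)/\theta$, with $\phi(x)=x$ if $\theta=0$. Then

$$E\phi(x+Z)-\phi(x)=e^{\theta x}(\mu+\rho\theta). \tag{7}$$

(a) Take $\theta=|\mu|/(16\Lambda^2)$ if $\mu\le0$, and $\theta=-3\mu/\sigma^2$ otherwise. If the latter is out of range, then $\mu\ge c$ and the claim is trivial. Now (7) is nonpositive, so optional stopping gives $\pi\le C/\phi(Y)$. Finally, $1/\phi(Y)\le Y^{-1}e^{-\theta Y/2}$ for $\theta\ge0$, and $1/\phi(Y)\le Y^{-1}+|\theta|$ for $\theta<0$.

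(b) Take $\theta=3(A+1)/(\sigma^2B)$, so that (7) is at least $1/B$ for $x\ge0$. On upward exit $\phi(S_T)\le CB$, and otherwise $\phi(S_T)<0$. Downward exit at the first step contributes at most $-c$ to $E\phi(S_T)$, because $E|Z|\ge\sigma^2/(4\Lambda)$ and $\mu$ is small. Hence

$$0\le ET/B\le E\phi(S_T)\le CB\pi-c .$$

So $\pi\ge c/B$, and $ET\le CB$ by (a). Markov's inequality gives $\Pr(T>KB^2)\le\pi/2$ for a large constant $K$. □

Let $h(t)$ and $g(t)$ be the escape probabilities of infinite i.i.d. lists with terms $X_i(t)$ and $-X_i(t)$, respectively. Put $\psi(\tau)=e^{-c\tau}$ for $\tau\ge0$, and $\psi(\tau)=1+|\tau|$ for $\tau<0$. With $\tau=B(t-p^*)$, Lemma 3.3 gives $h(t)\le C\psi(\tau)/B$ and $g(t)\le C\psi(-\tau)/B$. Therefore

$$\int_0^1h(t)g(t)\,dt\le CB^{-3},\qquad\iint_{0<t<p<1}h(p)g(t)\,dt\,dp\le CB^{-4}. \tag{8}$$

By the Kolmogorov–Rogozin inequality, a sum of $\lceil CB^2\rceil$ terms exceeds $B$ in absolute value with probability at least $1/2$. So a list of $m$ terms neither escapes nor fails with probability at most some $\omega_m$, where $\sum_{m\ge0}\omega_m\le C_B$, uniformly in $t$.

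Call a block *hanging* if the partial sums of its trial steps are all nonpositive. The next lemma uses Spitzer's cyclic-shift argument [14].

LEMMA 3.4. **(The Cyclic-Shift Property)** *For a block of $\ell$ units, let $\mathcal E$ be an event invariant under cyclic shifts of the units. Then $\Pr(\mathcal E\text{ and hanging})=\Pr(\mathcal E)/\ell$. The same holds with nonnegative partial sums. Also, $P$ has a density bounded by $C\sqrt\ell$.*

*Proof.* The trial steps sum to zero and shift with the units. Their partial sums at times $0,\dots,\ell-1$ are distinct. Indeed, equality of two would split the block into two sets of zero sum, one of which has no critical increment, contrary to genericity. Exactly one shift starts at the maximum and exactly one at the minimum, which gives the first two claims.

A given increment of slope $p$ is critical only if the total drain lies in an interval of length at most $2$ determined by the increments. This has conditional probability at most $C/\sqrt\ell$. Sum over the $\Lambda\ell$ increments. □

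LEMMA 3.5. **(The Docker Frequency Bounds)** *We have*

$$E\sum_kJ_k\le CNB^{-3}+C_B. \tag{9}$$

*Let $\mathcal S_\ell$ be the set of docker subsequences of length $\ell$ whose two ends are dockers of the same kind. Then*

$$E\sum_{(u,v]\in\mathcal S_\ell}(J_v+B^{-1})\le CNB^{-4}\ell^{-1/2}+C_B/\ell. \tag{10}$$

*Proof.* If $t$ lies strictly between $p_k$ and $p_{k+1}$, then by Lemma 3.2(a) two independent lists do not fail. Counting both kinds of docker, the probability is at most $2[h(t)g(t)+\omega_k+\omega_{N-k}]$. Integrating over $t$ and summing over $k$ gives (9).

Suppose that $(u,v]\in\mathcal S_\ell$ has upper ends. Then the block is hanging, and the backward list at price $P$ does not fail. Nor does the forward list at any price $t\in(p_{v+1},P]$, an interval of length $J_v$. The block and its two sides are independent. By Lemma 3.4, the expected contribution of the block is at most

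$$\frac{C}{\sqrt\ell}\int_0^1h(p)\left[\int_0^pg(t)\,dt+\frac{g(p)}B\right]dp+\frac{2(\omega_u+\omega_{N-v})}{\ell}.$$

For lower ends, $h$ and $g$ are interchanged and the inner integral runs over $t>p$. Apply (8) and sum over $u$. □

## 4 LOWER BOUNDS ON THE TWO GAPS

### 4.1 Blocks that force a loss

Fix $\varepsilon\in(0,1]$, and put $t_-=p^*-2\varepsilon/B$ and $t_+=p^*+\varepsilon/B$. An increment is *cheap* if its slope lies in $(t_-,t_+)$. It is *central* if its slope lies in $(p^*-\varepsilon/B,\,p^*)$. Let $n_i$ be the number of cheap increments of unit $i$, and write $X_i=X_i(p^*)$.

The variables $X_i(t_\pm)$ and $X_i\pm2n_i$ have means $O(1/B)$, uniformly in $\varepsilon$. Fix one constant $K$ for which Lemma 3.3(b) holds for all of them and their negatives.

A block $(u,v]$ is *sound* if

- its trial solution, started at level $B$, stays in $(0,B)$ strictly between $u$ and $v$;
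- its critical increment is central; and
- $\frac14\le f\le\frac34$.

A sound block is *pinned* if the two lists of Lemma 3.2(b) escape. These lists are independent of the block. Thus, when $u\ge KB^2$ and $v\le N-KB^2$,

$$\Pr(\text{pinned})\ge cB^{-2}\Pr(\text{sound}). \tag{11}$$

A pinned block is a docker subsequence with $J_u,J_v\ge\varepsilon/B$. Define the *local loss* of a feasible allocation on it as

$$\sum_{a\in(u,v]}|s_a-P|\,|x'_a-x_a|+\tfrac12\bigl(J_u|e_u|+J_v|e_v|\bigr).$$

By (6), the local losses of all pinned blocks sum to at most $D'-D_{\rm rel}$.

LEMMA 4.1. **(The Local Loss Property)** *Suppose that a feasible discrete allocation has local loss below $\varepsilon/(8B)$ on a pinned block. Then*

*(i) it agrees with the trial solution on all increments of the block that are not cheap;*

*(ii) $|e_u|+|e_v|<\frac14$;*

*(iii) the cheap increments that it takes do not form an initial segment, in order of decreasing slope, of the cheap increments of the block.*

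*Proof.* Changing an increment that is not cheap costs at least $\varepsilon/B$, which gives (i). The bounds on $J_u$ and $J_v$ give (ii). If (iii) were false, the total rate on the block would differ from that of the trial solution by at least $\min(f,w-f)\ge\frac14$, where $w$ is the critical size. This difference is $|e_v-e_u|$, contradicting (ii). □

### 4.2 The bound for arbitrary allocations

Take $\varepsilon=1$ and $B/(8\Lambda)\le\ell\le B/(4\Lambda)$. For a block of length $\ell$, let $\mathcal E$ be the event that the block has exactly one cheap increment, that this increment is central, and that $\sum X_i\in[-\frac34,-\frac14]$.

There are $\Lambda\ell$ choices of the increment, and each is central with probability at least $c/B$. Given that it is central, $\sum X_i$ consists of $\ell-1$ i.i.d. centered nonlattice terms and one independent bounded term. By Stone's theorem, it lies in the required interval with probability at least $c/\sqrt\ell$.

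Now condition also on all sizes, all drains, and the side of $p^*$ on which each slope lies. The other increments are cheap independently, each with probability at most $C/B$. With probability at least $c$, none of them is cheap. Hence $\Pr(\mathcal E)\ge c\sqrt\ell/B$.

On $\mathcal E$, the cheap increment is critical and $f=-\sum X_i$. The trial path moves by at most $2\Lambda\ell\le B/2$ in total, so the block is sound if it is also hanging. By Lemma 3.4 and (11), a block away from the ends of the window is pinned and has just one cheap increment with probability at least $cB^{-3}\ell^{-1/2}$.

On such a block, conclusion (iii) of Lemma 4.1 is impossible. Every feasible discrete allocation therefore has local loss at least $1/(8B)$ there. For large $N$, summing over positions and lengths gives

$$E[D_{\rm opt}-D_{\rm rel}]\ge\frac1{8B}\sum_{\ell}cNB^{-3}\ell^{-1/2}\ge cNB^{-7/2}.$$

This is the lower bound in (2).

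### 4.3 The bound for segmental uni-slope allocations

Long blocks contain many cheap increments. We construct long blocks in which all of them occur far from the boundaries, where a uni-slope allocation cannot change its multiplier.

Call a possibly fractional allocation of a block *tame* if, among the increments that are not cheap, it takes those of slope above $p^*$ in full and takes nothing of the others. Its $i$th step differs from $X_i$ by at most $2n_i$.

Choose $c_0>0$ such that both $X_i\le-c_0$ and $X_i\ge c_0$ have positive probability. Put $M=\lceil(H+1)/c_0\rceil$.

LEMMA 4.2. **(The Long-Block Property)** *There is a constant $\varepsilon>0$ such that a block $(u,v]$ of length $\ell\in[3KB^2,4KB^2]$ has all of the following properties with probability at least $cB^{-2}$.*

*(i) It is sound.*

*(ii) Its first $M$ and last $M$ units contain no cheap increment.*

*(iii) Every tame allocation with $y'_u,y'_v\in[B-1,B]$ satisfies $B/4\le y'_k\le B-H-1$ for $u+M\le k\le v-M$.*

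*Proof.* Choose $\varepsilon$ so that, for all these $\ell$, the expected number of cheap increments in the block is at most $B/200$. Then choose $\gamma\in(0,1/100]$ so that the expected number of central ones is at least $4\gamma B$. Consider four events.

1. Each of the first $M$ units has $n_i=0$ and $X_i\le-c_0$. Over the following units, the walk with steps $-X_i-2n_i$ leaves $[0,B/2)$ upward within $KB^2$ steps. All units read up to this exit form the *front*.
2. Each of the last $M$ units has $n_i=0$ and $X_i\ge c_0$. Over the preceding units, read backward, the walk with steps $X_i-2n_i$ leaves $[0,B/2)$ upward within $KB^2$ steps. All units read form the *back*.
3. Over the remaining *middle* units, the partial sums of $X_i$ stay within $\pm B/8$. Also, $R:=-\sum_{i\in(u,v]}X_i$ lies in $(\gamma B,2\gamma B)$.
4. The block has at most $B/100$ cheap increments and at least $2\gamma B$ central ones.

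Events 1 and 2 are independent, and each has probability at least $c/B$ by Lemma 3.3(b). Event 4 fails with probability at most $e^{-cB}$.

Condition on a front and a back that satisfy events 1 and 2 and have at most $B/100$ cheap increments each. Their combined sum of $X_i$ is at most $B/50+O(1)$ in absolute value. The middle consists of between $KB^2/2$ and $4KB^2$ i.i.d. units. Event 3 asks its walk to stay within $\pm B/8$ and to end in a prescribed interval of length $\gamma B$ inside $[-B/20,B/20]$. By Donsker's theorem this has probability at least $c$, uniformly, since the rescaled length and target range over compact sets. So the four events hold together with probability at least $cB^{-2}$.

Assume that they hold. Then (ii) is immediate. Take an allocation as in (iii), and compare its steps with $X_i+2n_i$ on the front and with $X_i-2n_i$ on the back. On both parts, the level is below $B$ at interior times, and it is at most $B-Mc_0$ at times at least $M$ from the ends. On both parts it is at least $B/2-B/25-O(1)$. At the end of the front it is at most $B/2$, and in the middle it moves from there by at most $B/8+B/50$. This proves (iii), and shows that the level stays in $(0,B)$ at all interior times.

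The trial solution takes every increment of slope above $p^*$ and then a further amount $R$. The central increments come next, and their total size is at least $2\gamma B>R$. So the critical increment is central, and the trial solution is tame.

Only the condition on $f$ remains. Events 1–4 do not involve the sizes of the central increments. Given everything else, these sizes, listed by decreasing slope, are i.i.d. At most one of their partial sums lies in $[R-\frac34,R-\frac14]$. By Blackwell's theorem, one does so with probability at least $\frac15$ for large $B$. In that case $\frac14\le f\le\frac34$. □

By (11), the expected number of pinned blocks with these properties is at least $cN\cdot B^2\cdot B^{-4}=cNB^{-2}$ for large $N$.

Suppose that a segmental uni-slope allocation has local loss below $\varepsilon/(8B)$ on one of them. By Lemma 4.1(i) and (ii), it is tame and its end levels lie in $[B-1,B]$. By Lemma 4.2(ii) and (iii), it then uses a single multiplier on all units of the block that contain cheap increments. This contradicts Lemma 4.1(iii). Hence $E[D_{\rm uni}-D_{\rm rel}]\ge cNB^{-3}$, which is the lower bound in (3).

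## 5 BIT ALLOCATION ALGORITHMS THAT ATTAIN THE BOUNDS

### 5.1 Crossings and the supply of increments

Fix a guard $G\in\{2,25\}$. A time $k$ is in the *top zone* if $y_k>B-G$, and in the *bottom zone* if $y_k<G$. An allocation is feasible if its deviation $e$ satisfies

$$|e_k|\le G\ \text{ always},\qquad e_k\le0\ \text{ in the top zone},\qquad e_k\ge0\ \text{ in the bottom zone}. \tag{12}$$

A *crossing* is a block $(k,m]$ with $k$ and $m$ in different zones and no time between them in either zone. Crossings are disjoint, and the price is constant on each.

A unit is *empty* if the relaxed solution takes nothing from it, and *full* if it takes everything. A block of length $L$ is *rich* if each of its halves contains at least $\beta L$ empty units and $\beta L$ full units. Here $\beta>0$ is a small constant, and the first half consists of $\lfloor L/2\rfloor$ units. A crossing is *regular* if it is rich and $L\ge B^{15/8}$. By disjointness,

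$$\sum_{\text{regular crossings}}1/L\le NB^{-15/4}. \tag{13}$$

LEMMA 5.1. **(The Regularity Property)** *For a suitable $\beta$, the expected number of irregular crossings is at most $NB^{-4}+C_B$. The same bound holds for docker subsequences that are longer than $B$ and not rich.*

*Proof.* Put $\eta=B^{-15/16}$. Suppose that $p_i>t:=p^*+\eta$, and let $(k,m]$ be the maximal block containing $i$ on which all prices exceed $t$. By (5), $y_k=0$ and $y_m=B$, so $\sum_{j\in(k,m]}X_j(t)\ge B$. One of the two walks read backward from $i$ and forward from $i+1$ therefore reaches $B/2$. By (7), $e^{\theta S}$ is a supermartingale along each walk for some $\theta\ge c\eta$. The probability is thus at most $2e^{-c\eta B}$.

The case $p_i<t:=p^*-\eta$ is symmetric, unless the maximal block touches an end of the window. Such a block has $\sum X_j(t)\le B$, although its terms have positive mean. By Hoeffding's inequality, its expected length is at most $C_B$. So the expected number of units with $|p_i-p^*|>\eta$ is at most $4Ne^{-cB^{1/16}}+C_B$. This also bounds the expected number of crossings, or of docker subsequences, with such a price.

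At all other units, $X_i(p^*+\eta)\le\xi_i\le X_i(p^*-\eta)$ almost surely. A crossing of length $L<B^{15/8}$ then requires the sum of one of these two sequences to have absolute value at least $B-2G$. The mean of that sum is $O(B^{15/16})$, so for a given block the probability is at most $Ce^{-cB^{1/8}}$.

At these prices, a unit with all slopes below $p^*/2$ is empty, and a unit with all slopes above $(1+p^*)/2$ is full. For small $\beta$, a given block of length $L\ge B$ has too few of either in one of its halves with probability at most $Ce^{-cL}$. Summing over blocks completes the proof. □

Let $\mathcal F$ record the dockers and their kinds, the drains, and whether each increment is untaken, taken in full, or critical. Let it also record the sizes of all but the untaken increments, and the slopes of the critical ones. It determines $x$, $y$ and $p$.

The *margin* of an empty unit is its price minus its greatest slope. The margin of a full unit is its least slope minus its price.

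LEMMA 5.2. **(The Conditional Independence Property)** *Given $\mathcal F$, the unrecorded variables are independent. The sizes keep their original law, and each slope is conditioned only on its side of the price. In either half of a rich block of length $L$, the $j$th smallest margin of the empty units has conditional mean at most $Cj/L$. The same holds for the full units.*

*Proof.* Fix the dockers, their kinds, and the status of each increment. The recorded variables then determine candidates for $x$ and $p$. By uniqueness, this pattern occurs, up to a null event, exactly when the candidates are feasible, have the pattern, and satisfy (4) and (5). The unrecorded variables enter these conditions only through a separate inequality (4) for each noncritical slope. This proves the first two claims.

Each margin is thus at most $z$ with conditional probability at least $cz$, for $0\le z\le1$. Comparison with the order statistics of at least $\beta L$ independent uniform variables on $[0,1/c]$ proves the rest. □

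### 5.2 The guarded rounding algorithm

Cut the window at all dockers and at the ends of all crossings. Each resulting piece is a crossing or visits only one zone. At each cut we maintain $e\in(-2,0]$ in the top zone and $e\in[0,2)$ in the bottom zone.

ALGORITHM 1. **(The Guarded Rounding Algorithm)**

**S0** (Initialization) *Start from the relaxed solution, with $e_0=0$. Treat the pieces in order, using S1, S2 or S3.*

**S1** (Piece in one zone) *Round its critical increment, if any, up or down so that $e$ stays in its range.*

**S2** (Crossing from top to bottom) *Round its critical increment, if any, up. While $e$ at its end is negative, take its untaken increment of greatest slope.*

**S3** (Crossing from bottom to top) *Round its critical increment, if any, down. While $e$ at its end is positive, drop its taken increment of least slope.*

Step S1 is possible because the two outcomes lie on either side of the current $e$ and differ by at most $2$. Steps S2 and S3 change at most two noncritical increments and leave $e$ in the required range. These increments exist. A downward crossing has at least $cB$ units with negative step, each of which has an increment not taken in full. An upward crossing likewise has at least $cB$ units from which something is taken.

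Since $e$ is monotone on each piece, (12) holds. On each piece, the increments taken form an initial segment by slope, so one multiplier serves the whole piece. With $G=2$, the new level at each cut is within $4$ of a boundary. The result is therefore segmental uni-slope.

Now apply (6). Critical increments contribute nothing to the first sum. A crossing contributes at most $4$ to it. A regular crossing contributes at most four times the second smallest margin of its empty units (in S2) or full units (in S3). By Lemmas 5.1 and 5.2 and (13),

$$E[\text{cost of the changes made in S2 and S3}]\le CNB^{-15/4}+C_B. \tag{14}$$

This holds for either guard and for any admissible incoming values of $e$. The second sum in (6) is at most $2\sum_kJ_k$. With (9), this proves the upper bound in (3).

### 5.3 The repair algorithm

To do better we must make $|e|$ small at most dockers. Take $G=25$. The *work block* of a docker subsequence is its last crossing, or the whole subsequence if it contains no crossing. A docker subsequence is *eligible*, with a precision $\delta\le\frac14$, in two cases:

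- its work block is a regular crossing, and then $\delta=B^{-1/2}$;
- it contains no crossing, is rich, and has length $\ell>8B$, and then $\delta=(B/\ell)^{2/3}$.

ALGORITHM 2. **(The Two-Half Repair Algorithm)** *Proceed in time order by Algorithm 1, except on each eligible subsequence $(u,v]$, which is treated as follows.*

**S0** (Approach) *Run Algorithm 1 up to the time $k$ at which the work block starts. Let $j$ be the end of the first half of the work block.*

**S1** (Orientation) *If $v$ is an upper docker, let the first half be the drop half and the second the add half. Round the critical increment down if it lies in $(k,j]$, and up if it lies in $(j,v]$. If $v$ is a lower docker, interchange the halves and the rounding directions.*

**S2** (Dropping) *In the drop half, drop the increment of least slope from each of the ten full units of least margin. Let $R$ be the amount that would now have to be added to make $e_v=0$. Put $\nu=\lfloor R-3\rfloor$ and $m=\lceil\delta^{-1/2}\rceil$.*

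**S3** (Batching) *List the empty units of the add half by increasing margin. Each offers its increment of greatest slope. Split the list into batches, each consisting of $\nu$ offers followed by two groups of $m$ offers.*

**S4** (Adding) *Find the first batch whose first $\nu$ offers, together with one offer from each group, can give a total size in $[R-\delta,R]$ if $v$ is upper, or in $[R,R+\delta]$ if $v$ is lower. Take these increments. If no batch succeeds, undo S1 and S2 and use Algorithm 1 on $(k,v]$.*

The dropped amount lies in $[10,20]$, while $|e_k|$ and the rounding change are each below $2$. Thus $6<R<24$ and $3\le\nu\le20$. A repair changes at most 32 noncritical increments, and each change selects a valid quantizer.

LEMMA 5.3. **(The Repair Property)** *Algorithm 2 is feasible. For an eligible subsequence whose work block has length $L$, the contribution to (6) of the units $(k,v]$ and the docker $v$ has conditional mean, given $\mathcal F$, at most*

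$$\delta J_v+C\delta^{-1/2}/L. \tag{15}$$

*Proof.* Suppose that $v$ is upper and a batch succeeds. Then $e$ is nonincreasing on $[k,j]$ and nondecreasing on $[j,v]$, and $e_v\in[-\delta,0]$. Hence $-24<e<2$ on $[k,v]$, and $e\le0$ on $[j,v]$. The bottom zone is not visited in $(k,v]$.

If there is no crossing, then $e_k\le0$, so $e\le0$ throughout. If the work block is a crossing, the times in $(k,j]$ lie in neither zone. Thus (12) holds in both cases, and $e_v$ is in the range that Algorithm 1 requires. Lower dockers are symmetric.

By Lemma 5.2, step S2 has conditional expected cost at most $C/L$. Now condition also on all units up to $k$ and on the drop half, which fixes $R$. The offered sizes are still i.i.d. and independent of the margins.

We show that each batch succeeds with probability at least $c$. Since $R-3\in[\nu,2\nu]$ and $\nu\le20$, the first $\nu$ sizes sum to within $\frac12$ of $R-3$ with probability at least $c$. The remaining pair must then have its sum in a given interval of length $\delta$ inside $[2.25,3.75]$.

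Let $W$ count the pairs that do. Each of the $m^2$ pairs does so with probability between $c\delta$ and $C\delta$. Two pairs sharing one offer both do so with probability at most $C\delta^2$, and disjoint pairs are independent. Therefore

$$EW\ge cm^2\delta\ge c,\qquad EW^2\le C(m^2\delta+m^3\delta^2+m^4\delta^2)\le C .$$

It follows that $\Pr(W>0)\ge(EW)^2/EW^2\ge c$.

The index of the first successful batch is thus dominated by a geometric variable of bounded mean, and it is independent of the margins. A batch has at most $Cm$ offers, so by Lemma 5.2 the increments taken have expected cost at most $Cm/L$. All batches fail with probability at most $Ce^{-cL/m}\le Cm/L$, and Algorithm 1 then costs at most $6$. On success, the docker costs at most $\delta J_v$. This proves (15). □

It remains to sum the costs. The changes that Algorithm 1 makes in crossings are covered by (14). The other terms of (6) fall into three classes of docker subsequences.

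First, consider subsequences whose work block is an irregular crossing, or which have no crossing, are longer than $8B$, and are not rich. Each costs at most $2$ at its final docker. By Lemma 5.1, their expected total is at most $CNB^{-4}+C_B$.

Second, consider subsequences whose work block is a regular crossing. By (9), (13) and (15), their expected total is at most

$$B^{-1/2}\cdot CNB^{-3}+CB^{1/4}\cdot NB^{-15/4}+C_B\le CNB^{-7/2}+C_B .$$

Third, the remaining subsequences have no crossing, so their two ends are of the same kind. One of length $\ell\le8B$ costs at most $2J_v$. For a longer one, use (15) with $L=\ell$ and $\delta=(B/\ell)^{2/3}$. In both cases the conditional expected cost is at most

$$C\min\{1,(B/\ell)^{2/3}\}\,(J_v+B^{-1}).$$

By (10), their expected total is at most

$$\sum_{\ell\ge1}\min\{1,(B/\ell)^{2/3}\}\left(CNB^{-4}\ell^{-1/2}+C_B/\ell\right)\le CNB^{-7/2}+C_B .$$

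For large $N$ the terms $C_B$ are absorbed. This proves the upper bound in (2) and completes the proof of Theorem 2.1. □

## 6 CONCLUSION

For the random video units of Sec. 2, we found the order of the suboptimality that Lin and Chen left open, and the limit on any improvement. With a large buffer and a long window, the best segmental uni-slope allocation lies order $B^{-3}$ per unit above the Lagrangian bound. A repair of a bounded number of units per docker subsequence reduces this to order $B^{-7/2}$. An exhaustive trellis search can reduce the remaining expected gap by at most a constant factor.

We have not determined the leading constants. The continuous distribution of the rate steps is essential, since evenly spaced rates leave no suboptimality to remove [1]. Nonconvex D-R relations, dependent coding and short windows are not covered.

## 7 REFERENCES

[1] D. W. Lin and J.-J. Chen, "Efficient bit allocation under multiple constraints on cumulated rates for delayed video coding," in *Proc. SPIE*, vol. 3024, 1997.

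[2] Y. Shoham and A. Gersho, "Efficient bit allocation for an arbitrary set of quantizers," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 36, pp. 1445–1453, 1988.

[3] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," *INFORMS J. Optim.*, vol. 1, pp. 71–90, 2019.

[4] A. Ortega, K. Ramchandran, and M. Vetterli, "Optimal trellis-based buffered compression and fast approximations," *IEEE Trans. Image Process.*, vol. 3, pp. 26–40, 1994.

[5] D. N. C. Tse, R. G. Gallager, and J. N. Tsitsiklis, "Optimal buffer control for variable-rate lossy compression," in *Proc. 31st Allerton Conf.*, 1993.

[6] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[7] G. S. Lueker, "On the average difference between the solutions to linear and integer knapsack problems," in *Applied Probability–Computer Science: The Interface*, vol. 1. Boston: Birkhäuser, 1982.

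[8] M. E. Dyer and A. M. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Math. Oper. Res.*, vol. 14, pp. 162–176, 1989.

[9] S. Borst, D. Dadush, and D. Mikulincer, "Integrality gaps for random integer programs via discrepancy," arXiv:2203.11863, 2022.

[10] S. S. Dey, M. Molinaro, and J. Xu, "Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs," arXiv:2604.23383, 2026.

[11] V. V. Petrov, *Sums of Independent Random Variables.* Berlin: Springer, 1975.

[12] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, pp. 546–551, 1965.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd ed. New York: Wiley, 1971.

[14] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, pp. 323–339, 1956.
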